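\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Nearly Isometric Generators Have Small Encoders\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational autoencoder needs an encoder that can represent the posterior of its generator. Pareek and Risteski showed that a small encoder exists when the generator is a smooth bi-Lipschitz bijection of $\R^d$ and the noise level is below roughly $d^{-3/2}$. At such noise the posterior is essentially log-concave. What happens at the other noise levels?

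We prove that every bi-Lipschitz generator of distortion at most $1+1/\mathrm{polylog}(d)$ has a polynomial-size encoder at every noise level. The same holds for an arbitrary linear map plus an arbitrary nonlinearity of relative Lipschitz constant $c/\log d$. We need no smoothness, and the latent and observed dimensions may differ. The error is total variation averaged over the data, and the encoder simulates an annealed Metropolis chain that only evaluates the generator. Conversely, if exponentially hard local one-way functions exist, then constant distortion can force encoders of exponential size.

The upper bounds rest on a weak Poincar\'e inequality for posteriors that uses no convexity. We derive it from an exact formula for the total slack in a family of Cram\'er--Rao inequalities.
\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) \cite{KW} produces data as $x=G(z)+\beta\xi$, where $z$ and $\xi$ are standard Gaussians and $G$ is a neural network. It is trained together with an encoder, which should sample $z$ given $x$. Pareek and Risteski \cite{PR} asked how large this encoder has to be. They proved that polynomial size suffices if $G$ is a smooth, strongly invertible map of $\R^d$ and $\beta\lesssim d^{-3/2}$. They also proved that non-invertible generators can be cryptographically hard.

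Their restriction on $\beta$ makes the whole noise vector shorter than about $1/d$. The posterior then sits in a ball on which its log-density is concave, and inference reduces to finding that ball. At larger noise, or with ReLU activations, this concavity is lost. The posterior depends on how $G$ distributes volume over a high-dimensional region, and the ability to invert $G$ does not reveal that.

{\bf Question:} \emph{Does any quantitative form of invertibility make inference easy at all noise levels?}

Linear generators are easy at all noise levels, because their posteriors are Gaussian. So a positive answer must also address a basic question about Bayesian computation.

{\bf Question:} \emph{Does the tractability of the linear Gaussian model survive an arbitrary small Lipschitz perturbation?}

We answer both questions positively, with ``small'' meaning inverse polylogarithmic in the dimension. This is well outside the reach of a comparison of densities. A perturbation of relative size $\eps$ can change the log-posterior by order $\eps d$ across its bulk, and it can make the Hessian arbitrarily indefinite. We also show, under a cryptographic conjecture, that some smallness is needed.

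The main obstacle is global. Local calculations cannot tell whether the posterior is connected or is split into many distant clusters. We count information to rule out the second case. Local calculations give lower bounds on estimation errors, and extra clusters would make the true errors larger. The integral of the true errors along a suitable path is a known mutual information. We show that the lower bounds already account for all of it, up to an exponentially small term.

\section{Our Results}

{\bf Setup:} The generator $G:\R^{d_l}\to\R^{d_o}$ is an $M$-Lipschitz network with $N$ parameters. We use the latent Gaussian model
\[
x=G(z)+\beta\xi,\qquad z\sim\N(0,I_{d_l}),\quad \xi\sim\N(0,I_{d_o})\ \text{independent},
\]
with posterior $p(z|x)$. For a target accuracy $\delta\in(0,1/2]$, put
\[
d=d_l+d_o,\qquad \ell=\log(e+M/\beta),\qquad Z=d\ell/\delta .
\]
The letters $c,C$ denote positive universal constants whose values may change.

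\begin{definition}[Encoder]
An \emph{encoder} is a network with inputs $x$ and an independent standard Gaussian vector. If $q(z|x)$ is the law of its output, its \emph{error} is $\E_x\,\TV(q(\cdot|x),p(\cdot|x))$, where $x$ is drawn from the model. The error of a randomized algorithm is defined in the same way.
\end{definition}

This is a deep latent Gaussian in the sense of \cite{PR} in which all the noise is drawn at the start.

\subsection{Upper bounds for nearly linear and nearly isometric generators}

Either of the following assumptions will suffice.

\begin{assumption}[Near linearity]\label{as:lin}
There is a matrix $A$ such that, for all $z,v\in\R^{d_l}$,
\[
\|G(z+v)-G(z)-Av\|\le \eps\sqrt{\|Av\|^2+\beta^2\|v\|^2}.
\]
\end{assumption}

{\bf Remark 1:} The norm, rank and condition number of $A$ are unrestricted. For example, the residual generator $G(z)=z+R(z)$ satisfies the assumption for all $\beta$ at once, whenever $R$ is an $\eps$-Lipschitz network of any architecture. The Lipschitz constant of $R$ may be far larger than the noise level.

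\begin{assumption}[Strong invertibility]\label{as:iso}
There is $m>0$ such that, for all $z,z'\in\R^{d_l}$,
\[
m\|z-z'\|\le\|G(z)-G(z')\|\le M\|z-z'\|.
\]
\end{assumption}

{\bf Remark 2:} We do not require $G$ to be onto, so the data may lie near a manifold of lower dimension. We call $M/m$ the \emph{distortion}. A map of small distortion need not be close to any single linear map, since its Jacobian can turn slowly from one scale to the next.

\begin{theorem}[Main, nearly linear generator]\label{thm:lin}
Let $\beta>0$, and let $G$ satisfy Assumption~\ref{as:lin} with
\[
\eps\le c/\log Z .
\]
Then there is an encoder of error at most $\delta$ with $N\cdot\mathrm{poly}(Z)$ parameters. Its activations are those of $G$, the ReLU and the square. Given $A$, $M$ and $\beta$, the same error is achieved by an algorithm that makes $\mathrm{poly}(Z)$ evaluations of $G$ and $\mathrm{poly}(Z)$ further operations on real numbers and matrices.
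\end{theorem}

\begin{theorem}[Main, nearly isometric generator]\label{thm:iso}
Let $\beta>0$, and let $G$ satisfy Assumption~\ref{as:iso} with
\[
M/m\le 1+c/\log^4 Z .
\]
Then the conclusions of Theorem~\ref{thm:lin} hold, and the algorithm needs only $M$ and $\beta$.
\end{theorem}

{\bf Remark 3:} The noise level enters the size only through $\log(M/\beta)$, and it enters the thresholds only through $\log\log(M/\beta)$. Hence one threshold, of order $1/\log d$ or $1/\log^4d$ respectively, covers all $\beta\ge M2^{-\mathrm{poly}(d)}$ and $\delta\ge1/\mathrm{poly}(d)$. We have not optimized the polynomials.

{\bf Remark 4:} Compared with \cite{PR}, these theorems drop the small noise, the three bounded derivatives and the equality of dimensions. They do not contain the theorem of \cite{PR}, which allows any constant distortion and fails only on an exponentially small fraction of inputs $x$.

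Both theorems come from the following statement about the geometry of the posterior.

\begin{theorem}[Weak Poincar\'e inequality]\label{thm:wpi}
Let $k\ge1$ be an integer, and let $G$ satisfy Assumption~\ref{as:lin} with $\eps\le 1/(600k)$. Put $\Sigma=(I+A^TA/\beta^2)^{-1}$. Let $f(z,x)\in[0,1]$ be measurable, and $C^1$ in $z$ with bounded gradient. Then
\[
\E\Var(f\,|\,x)\le Cd\Big[\big(\E\|\Sigma^{1/2}\nabla_zf\|^2\big)^{1/3}+\ell\,4^{-k}\Big].
\]
\end{theorem}

Informally, only a fraction $Cd\ell e^{-c/\eps}$ of the posterior mass can be cut off from the rest.

\subsection{Lower bounds for generators of constant distortion}

We use the existence of exponentially hard local one-way functions, for which Goldreich's function is the usual candidate \cite{Gol,App}.

\begin{conjecture}\label{conj}
There are constants $r,c_0>0$ such that, for all large $n$, some $F:\{\pm1\}^n\to\{\pm1\}^n$ has the following properties. Each output depends on at most $r$ inputs. For uniform $s$, every circuit of size $2^{c_0n}$ finds a preimage of $F(s)$ with probability at most $2^{-c_0n}$.
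\end{conjecture}

A lower bound for real networks needs a convention on precision. Fix any finite set of Lipschitz activations computable to $b$ bits in time $\mathrm{poly}(b)$. A network of size $N'$ is \emph{regular} if it uses these activations and its weights are at most $2^{N'}$ in absolute value. The set may include $\min(t^2,1)$, which computes squares of bounded arguments.

\begin{theorem}[Main, constant distortion]\label{thm:lb}
If Conjecture~\ref{conj} holds, there is a constant $K$ with the following property. For all large $n$ and every $\beta\in[2^{-n},1]$, there is a generator $G:\R^n\to\R^{2n}$ of size $O(n)$, with sine and ReLU activations, such that:
\begin{enumerate}
\item $G$ satisfies Assumption~\ref{as:lin} with $\eps\le K$ and Assumption~\ref{as:iso} with $M/m\le K$;
\item every regular encoder of error at most $1/2$ has size $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

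{\bf Remark 5:} This generator is inverted by a coordinate projection. Thus inference can be exponentially hard even when inversion is trivial.

\section{Related Work}

In practice, generators close to our two classes arise from Lipschitz constraints on residual blocks \cite{iresnet} and from isometry penalties \cite{GAL}. Annealed Markov chains are a common way to measure how far a trained encoder is from the true posterior \cite{CLD}.

The closest theoretical work is \cite{PR}, discussed above. For nonlinear Bayesian inverse problems, polynomial-time samplers were obtained in \cite{NW,BN,Wang}. These work in a large-sample regime where the posterior concentrates on a region of log-concavity. Our assumptions provide no such region. Gupta et al.\ \cite{GJPPX} proved cryptographic hardness of posterior sampling for diffusion priors. Our lower bound combines a periodic encoding of bits, as in their work, with the type of reduction used in \cite{PR}. Locality of the one-way function keeps the distortion constant.

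Several tools come from elsewhere. Weak Poincar\'e inequalities were developed in \cite{RW}. Huang, Mohanty, Rajaraman and Wu \cite{HMRW} showed how to prove them by stochastic localization \cite{Eld,CE} and how to chain them in simulated annealing, and we follow that plan. Their main application, like that of \cite{HLY}, relies on estimates specific to a spin glass. Here the generator is arbitrary, and the only randomness is in $x$.

The idea of proving a bound tight by comparing its integral with a mutual information comes from coding theory \cite{MMU}; see also \cite{DAM}. There it is applied to the error of an algorithm. We apply it to Bayesian Cram\'er--Rao lower bounds \cite{VT}, whose tightness yields a functional inequality. Our perturbation series is estimated in a scale of norms, as in proofs of the Cauchy--Kovalevskaya theorem. Finally, the logarithmic loss in approximating a near isometry by a linear map is a familiar phenomenon \cite{Kal}.

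\section{Proof Overview}

\subsection{Overview of Theorems~\ref{thm:lin}, \ref{thm:iso} and \ref{thm:wpi}}

We multiply the nonlinear part of $G$ by a parameter $\lambda$ and proceed in four parts.
\begin{enumerate}
\item We reveal $x$ gradually, and then we reveal $z$ gradually. The area under the resulting curve of Bayes errors does not depend on $\lambda$.
\item At each point of the curve we build a Cram\'er--Rao lower bound that is a polynomial of degree at most $2k+2$ in $\lambda$. By Part 1 the total slack of these bounds is such a polynomial too. It vanishes to order $2k+2$ at zero, so it is a single monomial. Its coefficient is explicit.
\item Small slack means that $z-\E[z\,|\,\text{observations}]$ is close to a divergence. Integration by parts then shows that a function with small gradient barely correlates with $z$. So its variance barely decreases as $z$ is revealed, and the variance must have been small at the start.
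\item The resulting inequality holds at every noise level, which makes annealing succeed. A near isometry is handled by reducing it to a nearly linear map on the scales that the posterior can see.
\end{enumerate}
The order of vanishing in Part 2 is a qualitative fact. We prove it with constants that may be exponential in $d$ or worse, and these constants never enter the final bound.

\subsection{Overview of Theorem~\ref{thm:lb}}

The generator outputs $z$ together with a one-way function of some low-order bits of $z$. The noise hides those bits in the first output but leaves most of the second output readable. A posterior sample therefore inverts the one-way function with probability $2^{-\gamma n}$, where $\gamma$ can be made as small as we like.

\section{Main ingredients: Theorems~\ref{thm:lin}, \ref{thm:iso} and \ref{thm:wpi}}

After shifting and rescaling $x$, we may take $G(0)=0$ and $\beta=1$. Under Assumption~\ref{as:lin} with $\eps\le1/2$, we have $\|A\|_{op}\le 2M+1$, and we write
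\[
G(z)=Az+\eps V(z),\qquad \|V(z)-V(z')\|\le\|\Sigma^{-1/2}(z-z')\|.
\]
In Parts 1 and 2 we assume that $V$ is smooth and compactly supported. Appendix~\ref{app:wpi} removes this restriction. We write $J_V$ for the Jacobian of $V$, and $\|\cdot\|_p$ for the $L^p$ norm of the Euclidean or Frobenius norm.

\subsection{Part 1: A conserved area}

Let $\theta$ range over the disjoint union of $[0,1]$ and $[0,\infty)$, with Lebesgue measure. In problem $\theta$ we observe $X$ and estimate $h$, where
\[
X=A_\theta z+\lambda V_\theta(z)+\xi,\qquad h=h_0(z)+\lambda h_1(z).
\]
Here $\xi$ is a standard Gaussian of the appropriate dimension. Put $\Sigma_\theta=(I+A_\theta^TA_\theta)^{-1}$. The problems, and two numbers $\kappa,U$ attached to each, are as follows.
\[
\begin{array}{c|cccccc}
\theta & A_\theta & V_\theta & h_0 & h_1 & \kappa & U^2\\ \hline
t\in[0,1] & \sqrt t\,A & \sqrt t\,V & Az & V & 1 & \tr(\Sigma_\theta\Sigma^{-1})\\[3pt]
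s\in[0,\infty) & \begin{pmatrix}A\\ \sqrt s\,\Sigma^{-1/2}\end{pmatrix} & \begin{pmatrix}V\\0\end{pmatrix} & \Sigma^{-1/2}z & 0 & (1+s)^{-1/2} & d_l\kappa^2
\end{array}
\]
Let $\bar h=h-\E[h|X]$ and $\mmse(\theta,\lambda)=\|\bar h\|_2^2$.

\begin{lemma}[Conservation of area]\label{lem:area}
For every $\lambda\in\R$,
\[
\int\big(\mmse(\theta,\lambda)-\mmse(\theta,0)\big)\,d\theta=0,
\]
where the integral over $s$ is an improper integral.
\end{lemma}

The proof is in Appendix~\ref{app:slack}. For later use, define
\[
B(z)=\Sigma_\theta^{1/2}J_{V_\theta}(z)^T,\qquad u_i(z)=\Sigma_\theta^{1/2}J_{h_i}(z)^T\quad(i=0,1).
\]
In the first row $t\Sigma_\theta\preceq\Sigma$, and in the second $\Sigma_\theta=\kappa^2\Sigma$. Both $A\Sigma^{1/2}$ and $J_V\Sigma^{1/2}$ are contractions. Therefore
\begin{equation}\label{eq:basic}
\|B(z)\|_{op}\le\kappa,\qquad \|u_0\|_2\le U,\qquad \|u_1\|_2\le\kappa U,\qquad \int U^2\kappa\,d\theta\le Cd\ell .
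\end{equation}
The last bound uses $\int_0^1\frac{1+a}{1+ta}\,dt\le 1+\log(1+a)$ for each eigenvalue $a$ of $A^TA$.

\subsection{Part 2: Cram\'er--Rao certificates}

We work with functions of the standard Gaussian vector $(z,\xi)$, and stars denote adjoints in its $L^2$ space. Define
\begin{gather*}
w=\Sigma_\theta^{1/2}(z-A_\theta^T\xi),\qquad \nabla_w=\Sigma_\theta^{1/2}(\nabla_z-A_\theta^T\nabla_\xi),\\
\cB=B(z)\nabla_\xi,\qquad D_\lambda=\nabla_w-\lambda\cB .
\end{gather*}
The vector $w$ is a standard Gaussian. The operator $D_\lambda$ differentiates with $X$ held fixed: if $F=f(z,X)$, the chain rule gives $D_\lambda F=\Sigma_\theta^{1/2}(\nabla_zf)(z,X)$. Its adjoint acts on a vector field $Y$ by
\[
D_\lambda^*Y=\langle w-\lambda B\xi,Y\rangle-\sum_a(D_\lambda Y_a)_a .
\]
Suppose that $F$, $Y$ and their $D_\lambda$-derivatives grow at most polynomially. Integration by parts in $z$ against the posterior density gives
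\begin{equation}\label{eq:ibp}
\E[F\,D_\lambda^*Y\,|\,X]=\E[\langle D_\lambda F,Y\rangle\,|\,X].
\end{equation}
We use one vector field for each coordinate of $h$, and operators act on these fields separately. Applying \eqref{eq:ibp} to $F=1$ and to the coordinates of $h$ gives
\begin{equation}\label{eq:cr}
\|\bar h-D_\lambda^*Y\|_2^2=\mmse(\theta,\lambda)-Q,\qquad Q:=2\,\E\langle u_0+\lambda u_1,Y\rangle-\|D_\lambda^*Y\|_2^2 .
\end{equation}
So $Q$ is a lower bound on the Bayes error, and it involves no conditional expectation.

We choose $Y$ by perturbation theory. Call a family of smooth functions indexed by $\theta$ \emph{tame} if each of its derivatives, including that of order zero, is bounded by a polynomial in $\|z\|+\|\xi\|$ that does not depend on $\theta$.

\begin{lemma}[Perturbation series]\label{lem:series}
Fix $k\ge1$. There are $Y_j,H_j$ for $0\le j\le k$, independent of $\lambda$, such that $Y=\sum_j\lambda^jY_j$ and $H=\sum_j\lambda^jH_j$ satisfy
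\begin{equation}\label{eq:series}
D_\lambda^*Y=H-\lambda^{k+1}\cB^*Y_k,\qquad D_\lambda(h-H)=\lambda^{k+1}\cB H_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:coef}
\|Y_j\|_2,\ \|H_j\|_2\le 9U(300k\kappa)^j,\qquad \|\cB^*Y_k\|_2\le 9U(300k\kappa)^{k+1}.
\end{equation}
The families $\kappa^{-j-1}Y_j$, $\kappa^{-j-1}H_j$ and $\kappa^{-k-2}\cB H_k$ are tame.
\end{lemma}

The proof is in Appendix~\ref{app:series}. The bounds \eqref{eq:coef} use only first derivatives of $V$. For this choice of $Y$, let $\slack(\theta,\lambda)=\|\bar h-D_\lambda^*Y\|_2^2$. The next identity, proved in Appendix~\ref{app:slack}, is the key step.

\begin{lemma}[Total slack]\label{lem:slack}
For every $\lambda\in\R$,
\[
\int\slack(\theta,\lambda)\,d\theta=\lambda^{2k+2}\int\|\cB^*Y_k\|_2^2\,d\theta\ \le\ Cd\ell\,(300k\lambda)^{2k+2}.
\]
\end{lemma}

\subsection{Part 3: From certificates to connectivity}

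Set $\lambda=\eps$ and consider the second row of the table. As $s$ grows, $z$ is revealed, and the conditional variance of $f$ decreases at rate $\|\Cov(f,h|X)\|^2$. By \eqref{eq:ibp}, this covariance is an average of $Y$ against the gradient of $f$, plus an error controlled by the slack. Integrating over $s$ and applying Lemma~\ref{lem:slack} gives Theorem~\ref{thm:wpi}. The calculation is in Appendix~\ref{app:wpi}.

\subsection{Part 4: Annealing and simulation by neural networks}

We isolate what the sampler needs. Fix a large enough universal constant $C_0$.

\begin{definition}[Preconditioner]
A positive definite matrix $S$ is an \emph{$\omega$-preconditioner} for $G$ if the following hold in the model $x=G(z)+\xi$.
\begin{itemize}
\item[(P1)] $\|Sv\|^2+\|G(z+Sv)-G(z)\|^2\le4\|v\|^2$ for all $z,v$.
\item[(P2)] Every measurable $f(z,x)\in[0,1]$ that is $C^1$ in $z$, with $\|S\nabla_zf\|\le1/\omega$ everywhere, satisfies
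\[
\E\Var(f|x)\le C_0d\,\big(\E\|S\nabla_zf\|^2\big)^{1/3}+\omega .
\]
\end{itemize}
\end{definition}

\begin{lemma}[Annealing]\label{lem:anneal}
There is a universal $C_1\ge1$ with the following property. Suppose that for each $t\in(0,1]$ we are given a $Z^{-C_1}$-preconditioner $S_t$ for $\sqrt t\,G$. Then an algorithm and an encoder as in Theorem~\ref{thm:lin} exist.
\end{lemma}

\begin{lemma}[Near isometries]\label{lem:iso}
Let $\omega\in(0,1/2]$, and let $G$ satisfy Assumption~\ref{as:iso} with $M/m\le1+c/\log^4(d/\omega)$. Then $(1+M^2)^{-1/2}I$ is an $\omega$-preconditioner for $G$.
\end{lemma}

These are proved in Appendices~\ref{app:anneal} and~\ref{app:iso}.

\begin{proof}[Proof of Theorems~\ref{thm:lin} and~\ref{thm:iso}]
If $G$ satisfies Assumption~\ref{as:lin}, then so does $\sqrt t\,G$ for $t\le1$, with matrix $\sqrt t\,A$ and the same $\eps$. Take $S_t=(I+tA^TA)^{-1/2}$. The triangle inequality bounds the left side of (P1) by $(1+\eps)^2\|v\|^2$. Theorem~\ref{thm:wpi} with $k=\lceil C\log Z\rceil$ gives (P2) with $\omega=Z^{-C_1}$. Lemma~\ref{lem:anneal} now gives Theorem~\ref{thm:lin}.

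Scaling does not change distortion. So Lemma~\ref{lem:iso} applies to every $\sqrt t\,G$, and Lemma~\ref{lem:anneal} gives Theorem~\ref{thm:iso}.
\end{proof}

\section{Main ingredients: Theorem~\ref{thm:lb}}

Let $F$ be as in Conjecture~\ref{conj}, and let $I_j$ be the set of inputs read by output $j$. We first arrange that each input is read by at most $r'$ outputs, for a constant $r'$. For a large constant $\rho$ and $u\in\R^n$, define
\[
s_i(u)=\sgn\sin(\rho u_i),\qquad a_i(u)=\min\{1,\rho|\sin(\rho u_i)|\},\qquad
\Psi_j(u)=\rho\,F_j(s(u))\min_{i\in I_j}a_i(u),
\]
where an empty minimum equals $1$. The generator is
\begin{equation}\label{eq:hard}
G(z)=\big(z,\ \beta\,\Psi(z/\beta)\big).
\end{equation}
The factors $a_i$ vanish wherever a sign changes, which makes $G$ Lipschitz. An inverter that is given $F(s)$ can simulate $x$ by drawing the $a_i$ and the first block of $x$ on its own. The simulation ignores a weak correlation between the first block and $s$, at a cost of $e^{O(n/\rho)}$ in success probability. Appendix~\ref{app:lb} gives the proof.

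\section{Conclusion}

Near linearity and near isometry each guarantee a small encoder, whatever the noise level and the architecture of the generator. Under Conjecture~\ref{conj}, strong invertibility with an unspecified constant does not. Our results leave a gap between inverse polylogarithmic and constant nonlinearity, and we do not claim that the powers of the logarithm are optimal. It would also be useful to have a local form of Lemma~\ref{lem:slack}, for generators that are nearly isometric only on the scale of the posterior.

\appendix

\section{Technical Definitions}

We use four standard tools. In the first two, $h$ is a random vector with finite moments, $\cO$ is arbitrary side information, and $y_s=\sqrt s\,h+\xi'$ for a standard Gaussian $\xi'$ independent of $(h,\cO)$.

\paragraph{Information and estimation error \cite{GSV}.} For $s_0\ge0$,
\begin{equation}\label{eq:immse}
2I(h;y_{s_0}\,|\,\cO)=\int_0^{s_0}\big\|h-\E[h|\cO,y_s]\big\|_2^2\,ds\ \le\ s_0\big\|h-\E[h|\cO]\big\|_2^2 .
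\end{equation}

\paragraph{Stochastic localization \cite{Eld,EM}.} For a bounded function $f$ of $(h,\cO)$,
\begin{equation}\label{eq:loc}
\E\Var(f|\cO)=\int_0^\infty\big\|\Cov(f,h\,|\,\cO,y_s)\big\|_2^2\,ds .
\end{equation}
This is the It\^o isometry for the conditional mean of $f$ when one observes $sh$ plus a Brownian motion.

\paragraph{Bounded perturbations \cite{HS}.} Suppose that $\nu$ has density proportional to $e^\varphi$ with respect to a Gaussian of covariance $\Sigma$. Then
\begin{equation}\label{eq:hs}
\Var_\nu f\le e^{\sup\varphi-\inf\varphi}\,\E_\nu\|\Sigma^{1/2}\nabla f\|^2 .
\end{equation}

\paragraph{Second quantization \cite[Chapter 4]{Jan}.} The Hermite expansion identifies a function $F$ in Gaussian $L^2$ with a sequence of symmetric tensors $F_j$, where $\|F\|_2^2=\sum_jj!\|F_j\|^2$. For a matrix $L$, the operator $\Gamma(L)$ acts on $F_j$ by $L^{\otimes j}$. It satisfies $\Gamma(L)\Gamma(L')=\Gamma(LL')$. Also, $0\preceq L\preceq L'$ implies $\Gamma(L)\preceq\Gamma(L')$ as quadratic forms.

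\section{Proof of Lemma~\ref{lem:series}: The Perturbation Series}\label{app:series}

\subsection{Construction}

Write $g=(z,\xi)$. The matrix $W=\Sigma_\theta^{1/2}[\,I,\,-A_\theta^T\,]$ has orthonormal rows, and $w=Wg$ and $\nabla_w=W\nabla$. Let $P=W^TW$, which is an orthogonal projection. The Ornstein--Uhlenbeck semigroup in the variable $w$ is
\[
P_\tau F(g)=\E_{g'}F\big(Kg+\sqrt{1-\rho^2}\,Pg'\big)=\Gamma(K)F(g),\qquad \rho=e^{-\tau},\quad K=I-(1-\rho)P ,
\]
where $g'$ is an independent copy of $g$. Let $\Pi=P_\infty$, which averages over $w$. Define
\[
T=\int_0^\infty\nabla_wP_\tau\,d\tau=\int_0^\infty e^{-\tau}P_\tau\nabla_w\,d\tau,\qquad
T^*=\int_0^\infty e^{-\tau}\nabla_w^*P_\tau\,d\tau .
\]
The generator of $P_\tau$ is $-\nabla_w^*\nabla_w$, so
\[
\nabla_w^*T=T^*\nabla_w=I-\Pi,\qquad \Pi T^*=0 .
\]
If a tame vector field $v$ has a symmetric $w$-derivative, then $v=\nabla_w\psi$ for a tame $\psi$, by integration along rays. In that case $\nabla_wT^*v=v$.

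Set $H_{-1}=0$, $Y_{-1}=0$, and $u_j=0$ for $j\ge2$. For $j\ge0$ define
\begin{equation}\label{eq:rec}
v_j=u_j+\cB H_{j-1},\qquad H_j=T^*v_j-\Pi\cB^*Y_{j-1},\qquad Y_j=T(H_j+\cB^*Y_{j-1}).
\end{equation}
Since $\|K\|_{op},\|W\|_{op}\le1$, the formulas above show that $\Pi$, $T$ and $T^*$ preserve tameness. The families $B/\kappa$ and $u_j/\kappa^{j+1}$ are tame. The claims about tameness follow by induction.

Next we show by induction that $\nabla_wH_j=v_j$. It suffices to check that $v_j$ has a symmetric $w$-derivative. This is clear for $u_j$, which is zero or equals $\nabla_wh_j$, and so it holds for $j=0$. Let $B_a=\partial_{w_a}V_\theta$ be row $a$ of $B$. Neither $B$ nor $u_{j-1}$ depends on $\xi$. So for $j\ge1$ the induction hypothesis gives
\[
\partial_{w_a}(\cB H_{j-1})_b=\langle\partial_{w_a}\partial_{w_b}V_\theta,\nabla_\xi H_{j-1}\rangle+\langle B_b,(\nabla_\xi^2H_{j-2})B_a\rangle ,
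\]
which is symmetric in $a$ and $b$.

Finally, $\Pi(H_j+\cB^*Y_{j-1})=\Pi T^*v_j=0$. We conclude that
\[
\nabla_w^*Y_j-\cB^*Y_{j-1}=H_j,\qquad \nabla_wH_j-\cB H_{j-1}=u_j .
\]
Multiply by $\lambda^j$ and sum over $j\le k$. Since $D_\lambda h=u_0+\lambda u_1$, this gives \eqref{eq:series}.

\subsection{Bounds}

Let $F^{(j)}$ be the component of $F$ of Hermite degree $j$ in $\xi$, with arbitrary dependence on $z$. For $b\ge1$ define
\[
\|F\|_{[b]}^2=\sum_{j\ge0}(1+1/b)^j\,\|F^{(j)}\|_2^2 .
\]
These norms decrease in $b$ and dominate $\|F\|_2$. For functions of $z$ alone they equal $\|F\|_2$.

\begin{lemma}\label{lem:ops}
The operators $\cB$ and $\cB^*$ have norm at most $3b\kappa$ from $[b]$ to $[b+1]$. From $[b]$ to $[b+2]$, the operator $\Pi$ has norm at most $1$, and $T$ and $T^*$ have norm at most $3$.
\end{lemma}

\begin{proof}
Multiplication by $B(z)$ or its transpose preserves the degree in $\xi$ and has norm at most $\kappa$. On degree $j$, the operator $\nabla_\xi$ lowers the degree by one and has norm $\sqrt j$. Its adjoint raises the degree by one and has norm at most $\sqrt{j+1}$. The ratio of the weights is
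\[
\frac{1+1/(b+1)}{1+1/b}=1-\frac1{(b+1)^2}=:q,\qquad\text{and}\qquad (j+1)q^j\le\frac1{1-q}=(b+1)^2 .
\]
Raising the degree costs a further factor of at most $2$ in the weight. So $\cB$ and $\cB^*$ have norm at most $\sqrt2(b+1)\kappa\le3b\kappa$.

Let $E$ be the projection onto the $\xi$ coordinates. For $a>-1$ put $N_a(F)=\langle F,\Gamma(I+aE)F\rangle$. Then $\|F\|_{[b]}^2=N_{1/b}(F)$, and the square of the dual norm is $N_{-1/(b+1)}(F)$. Consider the two pairs
\[
(a,a')=\Big(\frac1b,\frac1{b+2}\Big)\qquad\text{and}\qquad(a,a')=\Big(-\frac1{b+3},-\frac1{b+1}\Big).
\]
For any vector $v$, the numbers $\|EKv\|$ and $\|Ev\|$ differ by at most $(1-\rho)\|Pv\|$. We also have $(1-\rho)^2\le1-\rho^2$. Apply the inequality $\frac{(y+y')^2}{b'+2}\le\frac{y^2}{b'}+\frac{y'^2}{2}$, with $b'=b$ for the first pair and $b'=b+1$ for the second. In both cases,
\[
a'\|EKv\|^2-a\|Ev\|^2\le\tfrac12(1-\rho^2)\|Pv\|^2 .
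\]
Since $K^2=I-(1-\rho^2)P$ and $KPK=\rho^2P$, this says that
\begin{equation}\label{eq:matrix}
K(I+a'E+\mu P)K\preceq I+aE,\qquad \mu=\frac{1-\rho^2}{2\rho^2}.
\end{equation}
Dropping $\mu P$ and letting $\rho\to0$ proves the claim for $\Pi$.

For $L\succeq0$, the Hermite expansion gives
\[
\langle\nabla_wF,\Gamma(L)\nabla_wF\rangle=\sum_{j\ge1} j!\,j\,\langle F_j,(P\otimes L^{\otimes(j-1)})F_j\rangle\le\mu^{-1}\langle F,\Gamma(L+\mu P)F\rangle .
\]
To see the inequality, expand $(L+\mu P)^{\otimes j}$ and keep only the terms linear in $\mu$. Apply this to $P_\tau F=\Gamma(K)F$ with $L=I+a'E$, and use \eqref{eq:matrix}. We get $N_{a'}(\nabla_wP_\tau F)\le\mu^{-1}N_a(F)$. Moreover,
\[
\int_0^\infty\mu^{-1/2}\,d\tau=\sqrt2\int_0^1\frac{d\rho}{\sqrt{1-\rho^2}}<3 .
\]
The first pair now gives the bound on $T$. The second pair gives the bound on $T^*$ by duality.
\end{proof}

Let $n_j=\max\{\|H_j\|_{[5j+6]},\|Y_j\|_{[5j+6]}\}$ and $n_{-1}=0$. Apply Lemma~\ref{lem:ops} to \eqref{eq:rec}, starting from $b=5j+1$. This gives
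\[
\|H_j\|_{[b+3]}\le3\|u_j\|_2+12b\kappa\,n_{j-1},\qquad
\|Y_j\|_{[b+5]}\le9\|u_j\|_2+45b\kappa\,n_{j-1}.
\]
For $j\le k$ we have $b\le6k$, so $n_j\le9\|u_j\|_2+270k\kappa\,n_{j-1}$. By \eqref{eq:basic} and induction, $n_j\le9U(300k\kappa)^j$. Finally, $\|\cB^*Y_k\|_2\le3(5k+6)\kappa\,n_k$. This proves \eqref{eq:coef}. \qed

\section{Proofs of Lemmas~\ref{lem:area} and~\ref{lem:slack}: Area and Total Slack}\label{app:slack}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
Let $x=Az+\lambda V(z)+\xi$ and $y_s=\sqrt s\,\Sigma^{-1/2}z+\xi'$. By \eqref{eq:immse} and the chain rule,
\begin{align*}
\int_0^1\mmse(t,\lambda)\,dt+\int_0^{s_0}\mmse(s,\lambda)\,ds&=2I(z;x)+2I(z;y_{s_0}|x)\\
&=2I(z;y_{s_0})+2I(z;x|y_{s_0}).
\end{align*}
The first term on the last line does not depend on $\lambda$. The second tends to $0$ as $s_0\to\infty$, by the inequality in \eqref{eq:immse} and because $z\mapsto Az+\lambda V(z)$ is Lipschitz.
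\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Write $\Phi(\lambda)=\int\slack(\theta,\lambda)\,d\theta$.

\emph{Step 1: $\Phi(\lambda)=O(\lambda^{2k+2})$ as $\lambda\to0$.} In this step $|\lambda|\le1$, and $C'$ may depend on $A,V,d,k$ but not on $\theta$ or $\lambda$. The law of $z$ given $X$ has density proportional to $e^\varphi$ with respect to a Gaussian of covariance $\Sigma_\theta$, where
\[
\varphi(z)=\lambda\langle X-A_\theta z,V_\theta(z)\rangle-\tfrac12\lambda^2\|V_\theta(z)\|^2 .
\]
Only the first $d_o$ coordinates of $X-A_\theta z$ enter $\varphi$, and $V$ has compact support. So the oscillation of $\varphi$ is at most $C'(1+\|X_{1:d_o}\|)$. In turn, $\|X_{1:d_o}\|\le C'(1+\|z\|+\|\xi\|)$.

By \eqref{eq:ibp}, $D_\lambda^*Y$ has conditional mean zero. Hence the slack is the expected conditional variance of $h-D_\lambda^*Y$, summed over coordinates. By \eqref{eq:series},
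\[
h-D_\lambda^*Y=(h-H)+\lambda^{k+1}\cB^*Y_k .
\]
Apply \eqref{eq:hs} to $h-H$, and use \eqref{eq:series} again. This gives
\[
\slack(\theta,\lambda)\le2\lambda^{2k+2}\Big(\E\big[e^{C'(1+\|z\|+\|\xi\|)}\|\cB H_k\|^2\big]+\|\cB^*Y_k\|_2^2\Big)\le C'\lambda^{2k+2}\kappa^{2k+4}.
\]
The last inequality uses tameness and \eqref{eq:coef}. The right side is integrable in $\theta$, which proves the claim. It also shows that $\slack(\theta,0)=0$.

\emph{Step 2: $\Phi$ is a polynomial.} By \eqref{eq:series}, the quantity $Q$ in \eqref{eq:cr} has the form
\[
Q=\sum_{j=0}^{2k+2}Q_j(\theta)\lambda^j,\qquad Q_{2k+2}=-\|\cB^*Y_k\|_2^2 .
\]
By \eqref{eq:basic} and \eqref{eq:coef}, $|Q_j|\le C(j+1)U^2(300k\kappa)^j$. So $Q_j$ is integrable in $\theta$ for $j\ge1$. By Step 1, $Q_0=\mmse(\theta,0)$. Integrating \eqref{eq:cr} and using Lemma~\ref{lem:area}, we find that for all real $\lambda$,
\[
\Phi(\lambda)=-\sum_{j=1}^{2k+2}\lambda^j\int Q_j(\theta)\,d\theta .
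\]
By Step 1, every coefficient except the last is zero. This proves the identity. The inequality follows from \eqref{eq:basic} and \eqref{eq:coef}.
\end{proof}

\section{Proof of Theorem~\ref{thm:wpi}: The Weak Poincar\'e Inequality}\label{app:wpi}

First let $V$ be smooth and compactly supported. Take $\lambda=\eps$ and $\theta=s$, so that $h=\Sigma^{-1/2}z$ and $X=(x,y_s)$.

Let $(z',\xi')$ be a conditionally independent copy of $(z,\xi)$ given $X$. The two copies produce the same $X$, so
\[
w-w'=\Sigma_\theta^{-1/2}(z-z')+\eps\,\Sigma_\theta^{1/2}A_\theta^T\big(V_\theta(z)-V_\theta(z')\big).
\]
The norm of the second term is at most $\eps\le1/2$ times that of the first. Therefore $\|h-h'\|\le2\kappa\|w-w'\|$. By Jensen's inequality, $\|\bar h\|_4\le4\kappa\|w\|_4\le C\kappa\sqrt d$.

Put $\gamma=\|\Sigma^{1/2}\nabla_zf\|_2$ and $v=\Cov(f,h|X)=\E[f\bar h|X]$. By \eqref{eq:ibp}, $v=v_1+v_2$ with
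\[
v_1=\kappa\,\E[Y^T\Sigma^{1/2}\nabla_zf\,|\,X],\qquad v_2=\E[f\,(\bar h-D_\eps^*Y)\,|\,X].
\]
Since $300k\eps\le1/2$, the bounds \eqref{eq:coef} give $\|Y\|_2\le18\kappa\sqrt d$. Hence
\[
\|v_1\|_1\le18\kappa^2\sqrt d\,\gamma,\qquad\|v_2\|_2^2\le\slack(s,\eps),\qquad\|v\|_4\le C\kappa\sqrt d .
\]
At each point, either $\|v\|\le2\|v_2\|$ or $\|v\|\le2\|v_1\|$. So $\|v\|^2\le4\|v_2\|^2+\|v\|^{4/3}(2\|v_1\|)^{2/3}$. H\"older's inequality gives
\[
\|v\|_2^2\le4\slack(s,\eps)+2\|v\|_4^{4/3}\|v_1\|_1^{2/3}\le4\slack(s,\eps)+Cd\,\gamma^{2/3}(1+s)^{-4/3}.
\]
Integrate over $s$. By \eqref{eq:loc} and Lemma~\ref{lem:slack},
\[
\E\Var(f|x)\le Cd\ell\,4^{-k}+Cd\,\gamma^{2/3}.
\]

Now let $V$ be general. As a function of $h=\Sigma^{-1/2}z$, it is $1$-Lipschitz and vanishes at $0$. Precompose it with the $1$-Lipschitz radial map that sends radius $r$ to $\min\{r,(2R-r)_+\}$, and then mollify. As $R\to\infty$ and the mollifier shrinks, we obtain smooth, compactly supported, $1$-Lipschitz functions that converge pointwise to $V$. The laws of $(z,x)$ then converge in total variation. The gradient of $f$ is bounded, and
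\begin{equation}\label{eq:varinf}
\E\Var(f|x)=\inf_{0\le\psi\le1}\E(f-\psi(x))^2 .
\end{equation}
So both sides of the inequality pass to the limit. \qed

\section{Proof of Lemma~\ref{lem:anneal}: Annealing and Neural Simulation}\label{app:anneal}

\subsection{The algorithm}

Given $x$, draw an independent Brownian bridge $(b_t)_{t\in[0,1]}$ and set $x_t=tx+b_t$. Jointly with the true latent $z$, the process $x_t-tG(z)$ is a Brownian motion independent of $z$. The law of $z$ given $(x_{t'})_{t'\le t}$ is
\[
\pi_t\propto e^{-L_t},\qquad L_t(z)=\tfrac12\|z\|^2+\tfrac1{2t}\|x_t-tG(z)\|^2 .
\]
This is the posterior of the generator $\sqrt t\,G$ at the observation $x_t/\sqrt t$. Also $\pi_0=\N(0,I)$ and $\pi_1=p(\cdot|x)$.

The algorithm has small parameters $a$ and $\eta$. Let $t_0=0$ and $t_j=(1+a)^{j-R}$ for $1\le j\le R$. Here $R$ is the least integer for which $t_1\le a/(1+M^2)$, so $R\le C(\ell+\log(1/a))/a$.

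Start from a sample of $\pi_0$. For $j=1,\dots,R$, run $n=\lceil\eta^{-4}\rceil$ steps of the following kernel $P_j$, with $t=t_j$. With probability $1/2$, stay in place. Otherwise propose $z^+=z+\eta S_tg$, where $g\sim\N(0,I)$, and accept with probability $\min\{1,e^{L_t(z)-L_t(z^+)}\}$. The kernel $P_j$ is reversible for $\pi_{t_j}$ and positive semidefinite.

Markov kernels contract total variation. So the error of the algorithm is at most
\begin{equation}\label{eq:sum}
\sum_{j=1}^R\E\,\TV\big(\pi_{t_{j-1}}P_j^n,\ \pi_{t_j}\big).
\end{equation}
Fix $j$, and write $t'=t_{j-1}$, $t=t_j$ and $r=d\pi_{t'}/d\pi_t$.

\subsection{Each stage has a warm start}

Draw $z'\sim\pi_{t'}$, independently of everything else given $x_{t'}$. Put $v=\sqrt{t-t'}\,(G(z)-G(z'))$. For $j\ge2$, both $G(z)$ and $G(z')$ are within $C\sqrt{d/t'}$ of $x_{t'}/t'$ in $L^4$, and $t-t'=at'$. For $j=1$ we have $\|v\|\le\sqrt a\,\|z-z'\|$. In both cases $\|v\|_4\le C\sqrt{ad}$, so $\Pr[\|v\|>1]\le Ca^2d^2$.

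Write $x_t-x_{t'}=(t-t')G(z)+\sqrt{t-t'}\,\zeta$. Then $\zeta$ is a standard Gaussian independent of $v$. By Bayes' rule,
\[
r(z')=r(z)\,e^{\langle\zeta,v\rangle+\|v\|^2/2}.
\]
We have $\E\,r(z)=1$, and the second factor has mean $e^{\|v\|^2}$ given $v$. Markov's inequality, applied to each factor, gives for every $\Lambda\ge1$
\begin{equation}\label{eq:warm}
\E\,\pi_{t'}(r>\Lambda^2)=\Pr[r(z')>\Lambda^2]\le4/\Lambda+Ca^2d^2 .
\end{equation}
Let $f=P_j^n\min\{r/\Lambda^2,1\}$, which takes values in $[0,1]$. Split $r$ into $\min\{r,\Lambda^2\}$ and a remainder, and use reversibility. This gives
\begin{equation}\label{eq:tv}
\TV(\pi_{t'}P_j^n,\pi_t)\le\Lambda^2\sqrt{\Var_{\pi_t}f}+\pi_{t'}(r>\Lambda^2).
\end{equation}

\subsection{Each stage mixes}

Assume $\eta\le1/d$. Let $z^+$ be a proposal from the true latent $z$. Put $v_1=z^+-z$, $v_2=\sqrt t\,(G(z^+)-G(z))$ and $\xi=(x_t-tG(z))/\sqrt t$. Then
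\[
L_t(z^+)-L_t(z)=\langle z,v_1\rangle-\langle\xi,v_2\rangle+\tfrac12(\|v_1\|^2+\|v_2\|^2).
\]
Here $v_1$ is independent of $z$, and $v_2$ is independent of $\xi$. By (P1), $\|v_1\|^2+\|v_2\|^2\le4\eta^2\|g\|^2$. So this difference has $L^4$ norm at most $C\eta\sqrt d$, and it exceeds $1$ with probability at most $C\eta^4d^2$.

The spectrum of $P_j$ lies in $[0,1]$, so $\langle f,(I-P_j)f\rangle_{\pi_t}\le1/n$. This Dirichlet form is one quarter of the mean of $(f(z^+)-f(z))^2$ weighted by the acceptance probability. Therefore
\[
\Delta^2:=\E(f(z^+)-f(z))^2\le4e/n+C\eta^4d^2\le C\eta^4d^2 .
\]
Let $\tilde f(z)=\E_gf(z+\eta S_tg)$. It is smooth in $z$, and
\[
S_t\nabla\tilde f(z)=\eta^{-1}\E_g\big[g\,(f(z+\eta S_tg)-f(z))\big].
\]
By Bessel's inequality, $\|S_t\nabla\tilde f\|\le1/\eta$ everywhere and $\|S_t\nabla\tilde f\|_2\le\Delta/\eta$. Also $\|f-\tilde f\|_2\le\Delta$.

Apart from $(z,x_t)$, the function $\tilde f$ depends only on $x_{t'}-(t'/t)x_t$, which is independent of $(z,x_t)$. Condition on this variable, apply (P2), and average using Jensen's inequality. Provided that $\omega\le\eta$, we obtain
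\[
\E\Var_{\pi_t}f\le2\Delta^2+2C_0d(\Delta/\eta)^{2/3}+2\omega\le Cd^2\eta^{2/3}.
\]
By \eqref{eq:warm} and \eqref{eq:tv}, the sum \eqref{eq:sum} is at most
\[
CR\big(a^2d^2+\Lambda^{-1}+\Lambda^2d\,\eta^{1/3}\big).
\]
Choose $1/a$, then $\Lambda$, then $1/\eta$ to be large enough constant powers of $Z$. Since $Z\ge4$, this makes the sum at most $\delta/2$. Define $C_1$ by $\eta=Z^{-C_1}$. The number of steps is $Rn=\mathrm{poly}(Z)$.

\subsection{Simulation by a network}

The values $x_{t_j}$ and the proposals are linear in $x$, the current state and Gaussian inputs. The difference $L_t(z^+)-L_t(z)$ is computed by two copies of $G$ and by squares. Let $g_0,g_1,g_2$ be fresh standard normals. Since $(g_1^2+g_2^2)/2$ is a standard exponential, the event
\[
\sigma:=\min\big\{g_0,\ g_1^2+g_2^2-2(L_t(z^+)-L_t(z))\big\}>0
\]
has exactly the probability with which the lazy chain moves to $z^+$. Replace its indicator by $(\mathrm{ReLU}(\sigma)-\mathrm{ReLU}(\sigma-u))/u$, where $u=\delta/(2Rn)$. The two differ only when $0<\sigma<u$, which has probability at most $u$. Minima are computed by ReLUs, and products by squares. So one step needs $O(N+d^2)$ parameters, and the network agrees with the algorithm except with probability $\delta/2$. \qed

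\section{Proof of Lemma~\ref{lem:iso}: Near Isometries}\label{app:iso}

Let $R=(Cd/\omega)^5$ for a large constant $C$, and let $S=(1+M^2)^{-1/2}I$. Property (P1) is immediate. We may assume $M\le2m$. Let $f$ be as in (P2).

\paragraph{Step 1: Reduction to $M\le R$.} If $(z',\xi')$ is a conditionally independent copy of $(z,\xi)$ given $x$, then $m\|z-z'\|\le\|\xi-\xi'\|$. So $\|z-\E[z|x]\|_2^2\le2d/m^2$. Let $y=(M/R)z+\zeta$, with $\zeta$ a fresh standard Gaussian. By Pinsker's inequality and \eqref{eq:immse},
\[
\E\Var(f|x)-\E\Var(f|x,y)=\E\big(\E[f|x,y]-\E[f|x]\big)^2\le\tfrac12I(z;y|x)\le\frac{2d}{R^2}\le\frac\omega2 .
\]
Given $y$, we have $z=\E[z|y]+\tau\tilde z$, where $\tilde z$ is standard Gaussian and $\tau^2=(1+M^2/R^2)^{-1}$. As a function of $\tilde z$, the generator has the same distortion, and its Lipschitz constant is $\tau M\le R$. Also $(1+\tau^2M^2)^{-1/2}\|\nabla_{\tilde z}f\|\le\|S\nabla_zf\|$. By Jensen's inequality, it is enough to prove the inequality in (P2) for $M\le R$, with additive error $\omega/2$.

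\paragraph{Step 2: A linear approximation.} Put $\alpha=3\sqrt{M/m-1}$. Apply the parallelogram law to $G(z+v)-G(z)$ and $G(z)-G(z-v)$. This gives
\begin{equation}\label{eq:mid}
\|G(z+v)-2G(z)+G(z-v)\|\le2\sqrt{M^2-m^2}\,\|v\|\le\alpha M\|v\| .
\end{equation}
Let $\bar G(z)=\E\,G(z+R^{-2}g)$ for a standard Gaussian $g$. This map also satisfies \eqref{eq:mid}. It is uniformly within $M\sqrt d/R^2$ of $G$, and its second derivative in any unit direction has norm at most $MR^2$.

Fix a unit vector $e$, and let $q_r(z)=(\bar G(z+re)-\bar G(z))/r$. By \eqref{eq:mid}, $\|q_{2r}(z)-q_r(z)\|\le\alpha M/2$. Now suppose $\|z\|\le R$. The pairs $\{z+Re,0\}$ and $\{z,Re\}$ have the same midpoint, so \eqref{eq:mid} gives $\|q_R(z)-q_R(0)\|\le2\alpha M$. Let $j=\lceil4\log_2R\rceil$ and $r=2^{-j}R\le R^{-3}$. Halving the scale $j$ times at both points gives $\|q_r(z)-q_r(0)\|\le(j+2)\alpha M$. Moreover, $q_r$ is within $M/(2R)$ of $J_{\bar G}\,e$. With $A=J_{\bar G}(0)$, we conclude that
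\[
\|J_{\bar G}(z)-A\|_{op}\le\eps_1M\quad\text{for }\|z\|\le R,\qquad \eps_1:=(j+2)\alpha+1/R .
\]
Let $k=\lceil\log_2R\rceil$. If the constant $c$ in the lemma is small enough, then $4\eps_1\le1/(600k)$. Comparing $RAe$ with $G(Re)-G(0)$ gives
\[
\|Ae\|\ge m-\eps_1M-2M\sqrt d/R^3\ge M/4 .
\]

\paragraph{Step 3: Transfer.} Let $\hat z$ be the projection of $z$ onto the ball of radius $R$, and set
\[
G'(z)=Az+\bar G(\hat z)-A\hat z .
\]
By Step 2, $G'$ satisfies Assumption~\ref{as:lin} with $\eps=4\eps_1$. It is $2R$-Lipschitz, and $(I+A^TA)^{-1}\preceq16S^2$. The laws of $(z,x)$ under $G$ and $G'$ differ in total variation by at most
\[
\Pr[\|z\|>R]+M\sqrt d/R^2\le2d/R .
\]
Apply Theorem~\ref{thm:wpi} to $G'$. Then return to $G$, using \eqref{eq:varinf} and the bound $\|S\nabla_zf\|\le1/\omega$. This gives
\[
\E\Var(f|x)\le Cd\Big(\E\|S\nabla_zf\|^2+\frac{2d}{R\omega^2}\Big)^{1/3}+\frac{Cd\log R}{R^2}+\frac{2d}R .
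\]
By the choice of $R$, the right side is at most $C_0d\,(\E\|S\nabla_zf\|^2)^{1/3}+\omega/2$. \qed

\section{Proof of Theorem~\ref{thm:lb}: Lower Bound}\label{app:lb}

\paragraph{The generator.} Let $r'=4r/c_0$. At most $c_0n/4$ inputs of $F$ are read by more than $r'$ outputs. For some fixing of these inputs, circuits of size $2^{c_0n/2}$ invert the restricted function with probability at most $2^{-c_0n}$. Otherwise, running one inverter for each fixing and checking the answers would contradict the conjecture. Replace $F$ by this restriction, viewed as a function that ignores the fixed inputs.

Define $G$ by \eqref{eq:hard}. Each $\Psi_j$ is continuous and is $\rho^3$-Lipschitz in each of its variables. So $\Psi$ is $\rho^3\sqrt{rr'}$-Lipschitz. This proves the first claim, with $Az=(z,0)$, $m=1$ and $K=1+\rho^3\sqrt{rr'}$. For nonempty $I_j$,
\[
\Psi_j(u)=\rho\sum_{s\in\{\pm1\}^{I_j}}F_j(s)\,\min_{i\in I_j}\min\big\{1,\mathrm{ReLU}(\rho s_i\sin(\rho u_i))\big\},
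\]
so $G$ has size $O(n)$.

\paragraph{The inverter.} Suppose that a regular encoder of size $N'$ has error at most $1/2$. Given $b=F(s)$ for uniform $s$, draw $u\sim\N(0,\beta^{-2}I)$ and standard Gaussians $\xi,\xi'$. Form $x=(x^{(1)},x^{(2)})$, where
\[
x^{(1)}=\beta(u+\xi),\qquad x^{(2)}_j=\beta\Big(\rho\,b_j\min_{i\in I_j}a_i(u)+\xi'_j\Big).
\]
Run the encoder on $x$ to get $z'$, and output $s(z'/\beta)$.

Let $p^\circ(b,x)$ be the joint density in this experiment. Let $p(b,x)$ be the joint density in the true model, where $b=F(s(u))$. The only difference is that in $p^\circ$ each sign $s_i(u)$ is flipped with probability $1/2$.

Let $\nu$ be the true law of $(s_i,a_i,u_i+\xi_i)$, and let $\nu'$ be this law with $s_i$ flipped. Shifting $(u_i,\xi_i)$ by $(\pi/\rho,-\pi/\rho)$ turns $\nu$ into $\nu'$. Since $\beta\le1$, Pinsker's inequality gives $\TV(\nu,\nu')\le3/\rho$. The $\chi^2$ divergence of $\nu$ from $(\nu+\nu')/2$ is
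\[
\int\frac{(\nu-\nu')^2}{2(\nu+\nu')}\le\TV(\nu,\nu').
\]
By independence of the coordinates and data processing, $\E_p[p/p^\circ]\le e^{3n/\rho}$.

\paragraph{Success probability.} For $\rho\ge1$ and $y>0$, we have $\Pr[|\sin(\rho u_i)|<y]\le Cy$. So under $p$, each $b_j$ differs from $\sgn x^{(2)}_j$ with probability at most $Cr/\rho$. Put $\gamma=100Cr/\rho$. Call $(b,x)$ \emph{good} if all of the following hold:
\begin{itemize}
\item $p(b,x)\le100e^{3n/\rho}p^\circ(b,x)$;
\item $b$ is within Hamming distance $\gamma n$ of $\sgn x^{(2)}$;
\item $\|x\|\le2^n$.
\end{itemize}
By Markov's inequality, a pair drawn from $p$ is good with probability at least $0.97$.

Call a run of the encoder \emph{safe} if its Gaussian input has norm at most $2^{N'+n}$ and $|\sin(\rho z'_i/\beta)|\ge2^{-n}$ for all $i$. Let $q'(b|x)$ be the probability that the run is safe and $F(s(z'/\beta))=b$. The true latent satisfies the condition on the sines with probability $1-o(1)$. So a maximal coupling of the encoder's output with the posterior gives
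\[
\E_x\sum_b\min\{p(b|x),q'(b|x)\}\ge\tfrac12-o(1),
\]
where $x$ has its true law. Let $\mu(b,x)$ equal this minimum on good pairs and $0$ elsewhere. Then $\E_x\sum_b\mu\ge0.4$.

Take $\rho$ large enough that $\gamma<1/2$. For each $x$, the function $\mu(\cdot,x)$ is supported on at most $2^{H_2(\gamma)n}$ strings, where $H_2$ is the binary entropy. By the Cauchy--Schwarz inequality, the inverter succeeds, on a good pair and with a safe run, with probability
\[
\sum_b\int \mathbf 1_{\mathrm{good}}\,p^\circ(b,x)\,q'(b|x)\,dx\ \ge\ \frac{e^{-3n/\rho}}{100}\,\E_x\sum_b\mu^2\ \ge\ \frac{0.16}{100}\,e^{-3n/\rho}\,2^{-H_2(\gamma)n}.
\]
For a large enough constant $\rho$ and large $n$, this exceeds $2^{-c_0n}$.

\paragraph{A Boolean circuit.} By averaging, fix all the Gaussian randomness so that this probability does not decrease. On good pairs and safe runs, the values in the network are at most $2^{\mathrm{poly}(N',n)}$. Rounding errors are amplified by at most the same factor. Since $\beta\ge2^{-n}$ and the final sines are at least $2^{-n}$ in absolute value, arithmetic with $\mathrm{poly}(N',n)$ bits determines all the output signs. We obtain a Boolean circuit of size $\mathrm{poly}(N',n)$ that inverts $F$ with probability greater than $2^{-c_0n}$. Its size must exceed $2^{c_0n/2}$, so $N'=2^{\Omega(n)}$. \qed

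\end{document}
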